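# Plain Stochastic Gradient Descent for Streaming Matrix Completion from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of a $d_1\times d_2$ matrix of rank $r$ from a stream of randomly located entries. The standard practical method draws two factors at random and runs stochastic gradient descent (SGD) on the squared error. Existing near-linear sample guarantees either require a warm start or change the update. We prove that the unmodified method converges globally, with no regularization, projection, rebalancing or injected noise. With factors of width $r$, it converges linearly after $\tilde O(\mu^2r^3d)$ entries, where $d=\max(d_1,d_2)$ and $\mu$ is the incoherence. The initialization need not be small. With wider factors and a small initialization, $\tilde O(\mu rd)$ entries suffice, which is optimal up to the hidden factors. These factors are polynomial in the condition number and in logarithms. The proof identifies a perturbed Krasulina iteration inside SGD and controls its noise through variances rather than ranges.

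## 1 Introduction

Low-rank models are a basic tool for predicting the missing entries of a data matrix. In recommender systems and related applications, entries arrive one at a time, and the model must be updated without revisiting old data. The usual solution is SGD on a factorization $UV^\top$ (Koren et al., 2009). It stores only the factors and changes two rows per observation.

### 1.1 Matrix Completion from Streaming Data

The factored loss is nonconvex, and a random start has overlap of order $d^{-1/2}$ with the signal. It therefore lies very close to a set from which gradient flow never reaches the solution. The stochastic gradients are sparse and very large. Moreover, the algorithm does nothing to keep its factors incoherent or balanced. We address the following question.

> Does plain SGD, started at random, complete an incoherent rectangular matrix from a number of entries nearly linear in its dimension?

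Our approach comes from Raja and Bajwa (2020), who study distributed streaming principal component analysis (PCA). They divide a run of Krasulina's method into epochs, following Balsubramani et al. (2013). They then use Bennett's inequality to separate the variance of the noise from its range when showing that the initial overlap survives.

In their setting, averaging over processors makes the variance small. In ours, sparsity does. The random matrix applied in one SGD step has norm $\tilde O(d)$, but its variance is also $\tilde O(d)$. A bound based on the range would require about $d^2$ observations, whereas one based on the variance requires about $d$.

### 1.2 Our Contributions

1. We answer the question affirmatively. At width $r$, SGD converges linearly with a constant step size, from small or ordinary-sized Gaussian initializations (Corollary 1). To our knowledge, this is the first such guarantee for the unmodified algorithm.
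2. At width of order $\mu r$, we obtain a sample size linear in $\mu rd$ (Corollary 2). The warm-started guarantee of Jin et al. (2016) is quadratic in $r$.
3. For noisy observations, we obtain an error of order $1/T$, up to logarithms, after $T$ entries (Theorem 1).

### 1.3 Related Work

**Streaming matrix completion.** The closest results are those of Jin et al. (2016) and De Sa et al. (2015). Jin et al. reach accuracy $\epsilon$ with $\tilde O(\mu dr\kappa^4(r+\log\frac1\epsilon))$ entries, where $\kappa$ is the condition number. They need a warm start and, for asymmetric matrices, rebalance the factors at every step. De Sa et al. allow a random start, but they rescale the update so that its angular part is a stochastic power iteration. They estimate magnitudes in a separate phase, and their rate is sublinear.

**Batch matrix completion.** Order $\mu rd\log d$ entries are necessary (Candès and Tao, 2010). Cai et al. (2026) nearly attain this with Riemannian gradient descent and a dedicated initialization. Ge et al. (2017) show that a regularized loss has no spurious local minima. For unregularized gradient descent from a random start, Kim and Chung (2023) and Ma and Fattahi (2024) treat symmetric matrices and small initializations.

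**Gradient flow for factorized models.** Conservation of $U^\top U-V^\top V$ appears in Du et al. (2018). Symmetric dilation and the separation of signal from nuisance directions are used for matrix sensing by Soltanolkotabi et al. (2023) and Wind (2023). Wind also treats the iterates as a perturbed flow. We borrow these devices. The two sensing analyses assume restricted isometry and small initialization.

**Streaming PCA.** Tang (2019) studies the matrix form of the method of Krasulina (1969). Its mean flow reduces to a Riccati equation (Yan et al., 1994), and we use a perturbed form of that reduction.

### 1.4 Notational Convention and Paper Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $Y^\dagger$ for the pseudoinverse, and $Y[l]$ for row $l$ of $Y$ viewed as a column vector. The symbol $O(x)$ denotes an object whose norm is at most an absolute constant times $x$. Throughout, $d=\max(d_1,d_2)$, $m=\min(d_1,d_2)$ and $N=d_1d_2$.

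Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, and Section 5 proves the main theorem. The appendices contain the proofs of the lemmas.

## 2 Problem Formulation and Data Model

The target $M\in\mathbb R^{d_1\times d_2}$ has rank $r$ and thin singular value decomposition $P_1\Lambda P_2^\top$.

**[A1]** *(Conditioning and incoherence)* We have $\kappa^{-1}I\preceq\Lambda\preceq I$. For all $i,j$, $\|P_1[i]\|^2\le\mu r/d_1$ and $\|P_2[j]\|^2\le\mu r/d_2$.

**[A2]** *(Observations)* At step $t=0,1,\dots$ we see a uniformly random position $(i_t,j_t)$ and the value $y_t=M_{i_tj_t}+\xi_t$. Here $\mathbb E\xi_t=0$ and $|\xi_t|\le\nu$. All positions and noise variables are independent.

## 3 The Stochastic Algorithm

### 3.1 Plain SGD

> **Algorithm 1.** *Input:* width $k\ge r$, scale $s\in(0,1]$, step size $\eta$.
>
> *Initialize:* Draw $U_0\in\mathbb R^{d_1\times k}$ and $V_0\in\mathbb R^{d_2\times k}$ with independent $\mathcal N(0,s^2/d_1)$ and $\mathcal N(0,s^2/d_2)$ entries, respectively.
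>
> *Step $t$:* With $(i,j)=(i_t,j_t)$ and $h_t=y_t-\langle U_t[i],V_t[j]\rangle$, set
> $$U_{t+1}[i]=U_t[i]+\eta h_tV_t[j],\qquad V_{t+1}[j]=V_t[j]+\eta h_tU_t[i].$$
> Leave all other rows unchanged.

**Remark.** The iteration is unaffected, apart from scale, if the data are multiplied by $\lambda$, the factors by $\sqrt\lambda$, and $\eta$ by $1/\lambda$. Our normalization therefore covers every initialization scale, with $\kappa=\max(\sigma_1(M),s^2)/\sigma_r(M)$.

### 3.2 The Krasulina Iteration Inside SGD

Put $\gamma=\eta/N$, $E_t=M-U_tV_t^\top$, and
$$W_t=\begin{pmatrix}U_t\\V_t\end{pmatrix},\quad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad Q=\frac1{\sqrt2}\begin{pmatrix}P_1\\P_2\end{pmatrix},\quad S=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$
Then $Q^\top JQ=0$ and $S=Q\Lambda Q^\top-JQ\Lambda Q^\top J$. Algorithm 1 reads
$$W_{t+1}=(I+\gamma A_t)W_t,\qquad A_t=Nh_t\big(e_{i_t}e_{d_1+j_t}^\top+e_{d_1+j_t}e_{i_t}^\top\big).$$
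Let $\mathbb E_t$ denote expectation given the history before step $t$. Then
$$\mathcal E_t:=\mathbb E_tA_t=\begin{pmatrix}0&E_t\\E_t^\top&0\end{pmatrix}=S-\tfrac12W_tW_t^\top+\tfrac12JW_tW_t^\top J.\tag{1}$$

For the analysis only, we factor $W_t=Z_tR_t$ into a direction and a magnitude. Set $Z_0=W_0/(\sqrt2s)$, $R_0=\sqrt2sI$, and
$$K_t=Z_t^\dagger\mathcal E_tZ_t,\qquad Z_{t+1}=(I+\gamma A_t)Z_t(I+\gamma K_t)^{-1},\qquad R_{t+1}=(I+\gamma K_t)R_t.\tag{2}$$
Define $D_t=\frac12R_tR_t^\top Z_t^\top JZ_t$ and $L_t=Z_t^\dagger(SZ_t+JZ_tD_t)$. When $Z_t$ has full column rank, (1) gives
$$K_t=L_t-\tfrac12R_tR_t^\top Z_t^\top Z_t,\qquad \mathcal E_tZ_t-Z_tK_t=SZ_t+JZ_tD_t-Z_tL_t.\tag{3}$$

For balanced factors, $D_t=0$. The first-order drift of $Z_t$ is then $(I-Z_tZ_t^\dagger)SZ_t$, which is Krasulina's direction for $S$. It does not depend on the magnitude of $W_t$, so one analysis can cover all initialization scales.

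## 4 Convergence Analysis

**Definition 1 (Potential function).** The error after $t$ steps is $\Psi_t=\|M-U_tV_t^\top\|_F^2$.

For a failure probability $\delta\in(0,1/2)$, define
$$q=\mu r+k+N\nu^2,\qquad \omega=\begin{cases}\sqrt k/4&\text{if }k\ge4r+32\log(2/\delta),\\ \delta/(5\sqrt r)&\text{otherwise.}\end{cases}$$

**Theorem 1.** *There are absolute constants $C_0,c>0$ for which the following holds. Assume [A1] and [A2], and let*
$$\tau\ge C_0\kappa\log\frac{d\kappa}{s\delta},\qquad T_*=\frac{C_0\,d\,q^2\tau^{12}}{\omega^2}.$$
*Suppose $T_*\le N$. Run Algorithm 1 for $T\ge T_*$ steps with $\eta=N\tau/T$. Then there is an event $\mathcal G$ of probability at least $1-\delta$ such that*
$$\mathbb E[\Psi_T\mathbf 1_{\mathcal G}]=O\Big(ke^{-c\tau/\kappa}+\kappa(k-r)s^2+\kappa\tau\,\frac{kdN\nu^2}{T}\Big).\tag{4}$$

**Discussion.** The three terms are the optimization error, the residue of the surplus columns, and the statistical error. The second vanishes when $k=r$. The third gives a mean squared error per entry of order $\kappa\tau\nu^2kd/T$. The condition $T_*\le N$ says that the sample bound does not exceed the size of the matrix.

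In both corollaries we take $\nu=0$, the smallest allowed $\tau$, and $T=\lceil T_*\rceil$. We continue to assume $T_*\le N$.

**Corollary 1 (Exact width).** *Let $k=r$ and $s\in(0,1]$. Then $T=O(\mu^2r^3d\,\tau^{12}/\delta^2)$. If Algorithm 1 continues with the same step size, there is an event $\mathcal G'$ of probability at least $1-2\delta$ such that*
$$\mathbb E[\Psi_t\mathbf 1_{\mathcal G'}]=O(re^{-c'\gamma t/\kappa})\qquad\text{for all }t\ge T,$$
*where $c'>0$ is absolute.*

*Proof.* See Appendix C.2. ∎

**Corollary 2 (Near-optimal sample size).** *For $\epsilon\in(0,1)$, take $k=\lceil4\mu r+32\log(2/\delta)\rceil$ and $s=\epsilon/\sqrt{\kappa k}$. Then $\mathbb E[\Psi_T\mathbf 1_{\mathcal G}]=O(\epsilon^2)$, with*
$$T=O\Big(\big(\mu r+\log\tfrac1\delta\big)\,d\,\kappa^{12}\log^{12}\tfrac{d\kappa}{\epsilon\delta}\Big).$$

*Proof.* Here $q\le2k$ and $\omega^2=k/16$, so $T_*=O(kd\tau^{12})$. Also $k\le d$. For $C_0$ large, the first term of (4) is at most $s^2$. The second is at most $\epsilon^2$. ∎

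## 5 Proof of the Main Result

We measure time by $u=\gamma t\in[0,\tau]$. In the initial epoch, the span of $Z_t$ finds the signal. In the intermediate epoch, the factors grow until the gradient dominates the error. In the final epoch, the error contracts.

Set
$$\rho=C_1q\tau,\qquad \zeta=\frac{c_1\omega}{\sqrt q\,\tau^2},\qquad \alpha=\frac{c_1\zeta}{\tau^2},\qquad \beta=\alpha\sqrt{\rho/d}.$$
We choose $C_1$ large, then $c_1$ small, then $C_0$ large. Constants inside $O(\cdot)$ below depend on none of these three. From $\gamma=\tau/T$, $T\ge T_*$, $m\ge T_*/d$ and $\omega^2\le q$, we get
$$\tau\sqrt{\gamma\rho d}\le c_1\alpha,\qquad \sqrt{\rho/m}\le\alpha,\qquad \gamma\le\beta\le\alpha,\qquad \zeta\tau^2\le c_1.\tag{5}$$
Let $n_l=d_1$ for $l\le d_1$, and $n_l=d_2$ otherwise.

**Definition 2 (Regular steps).** Step $t$ is *regular* if all $k$ singular values of $Z_t$ lie in $[1/2,2]$, $\|R_t\|\le3$, and $\|Z_t[l]\|^2\le4\rho/n_l$ for every $l$. Let $t_*$ be the smaller of $T$ and the first irregular step. We use (2) only up to $t_*$.

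The accumulated noise is the martingale
$$\Xi_t=\sum_{t'<\min(t,t_*)}\gamma(A_{t'}-\mathcal E_{t'})Z_{t'}(I+\gamma K_{t'})^{-1}.$$
Let $\hat Z(u)$ and $\hat R(u)$ linearly interpolate $Z_t-\Xi_t$ and $R_t$ at the times $u=\gamma t$. Define
$$B=Q^\top\hat Z,\qquad \bar B=Q^\top J\hat Z,\qquad H=\hat R\hat R^\top,\qquad \hat W=\hat Z\hat R.$$
Dots denote derivatives in $u$, which exist almost everywhere. The symbols $K,L,D$ stand for $K_t,L_t,D_t$ at $t=\lfloor u/\gamma\rfloor$. We take $\mathcal G$ to be the event on which the conclusions of Lemmas 1 and 2 below hold.

### 5.1 Initial Epoch

The first result shows that the initial overlap survives and grows to constant size.

**Theorem 2.** *On $\mathcal G$, for every $u\in[0,\tau]$,*
$$(BB^\top)^{-1}\preceq e^{1/5}\Big(\frac{4m}{\omega^2}e^{-2u\Lambda}+I\Big).$$

We need three lemmas, which are proved in Appendix A.

**Lemma 1.** *With probability at least $1-3\delta/4$:*

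- *$\sigma_r(Q^\top Z_0)\ge\omega/(2\sqrt m)$;*
- *the matrices $Z_0^\top Z_0-I$, $Z_0^\top JZ_0$, $Q^\top Z_0$ and $Q^\top JZ_0$ are $O(\sqrt{q\tau/m})$;*
- *$\|Z_0[l]\|^2=O(q\tau/n_l)$ for every $l$.*

The next lemma is the variance bound. The noise that can damage the overlap is smaller than the overall noise bound by a factor $\sqrt{\rho/d}$.

**Lemma 2.** *With probability at least $1-\delta/4$, for all $t\le T$ and all $l$,*
$$\|\Xi_t\|\le\alpha,\qquad \max\big(\|Q^\top\Xi_t\|,\ \|Q^\top J\Xi_t\|,\ \|\Xi_t[l]\|\big)\le\beta.$$

**Lemma 3.** *On $\mathcal G$, all steps $t\le T$ are regular, and the following hold on $[0,\tau]$.*

*(i) Each of $\|\hat Z^\top\hat Z-I\|$, $\|\hat Z^\top J\hat Z\|$ and $\|\bar B\|^2$ is at most $\zeta$. Also $\|\hat R\|\le3$ and $\|\hat Z[l]\|^2\le\rho/n_l$ for every $l$.*

*(ii) We have $D=O(\zeta)$, $L=B^\top\Lambda B+O(\zeta)$ and $K=L-\frac12H+O(\zeta)$. Moreover,*
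$$\dot{\hat Z}=S\hat Z-\hat ZL+O(\zeta),\qquad \dot{\hat R}=(K+O(\gamma))\hat R,\tag{6}$$
$$\dot B=\Lambda B-BL+\bar BD+O(\beta),\qquad \dot{\bar B}=-\Lambda\bar B-\bar BL+BD+O(\beta).\tag{7}$$

*(iii) $\|e^{-u\Lambda}\bar B\|=O(\sqrt{\rho/m})$ and $\|\hat R^{-1}\|^2=O(\tau/s^2)$.*

The bound on the imbalance term $\bar BD$ in (7) can be much larger than $\sigma_r(B)$, because the singular directions grow at different rates. Part (iii) resolves this by weighting each row of $\bar B$ according to its own rate.

*Proof of Theorem 2.* Put $Y=(BB^\top)^{-1}$, $y=4m/\omega^2\ge1$ and $\bar Y=ye^{-2u\Lambda}+I$. Lemma 1 gives $Y(0)\preceq yI$. Consider the maximal initial interval on which $B$ has rank $r$ and $Y\preceq2\bar Y$. On this interval, Lemma 3 gives
$$\|B^\dagger\|^2=\|Y\|=O(m/\omega^2),$$
$$\|B^\dagger\bar B\|^2=\|\bar B^\top Y\bar B\|\le2y\|e^{-u\Lambda}\bar B\|^2+2\|\bar B\|^2=O(\rho/\omega^2).$$
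Since $BB^\dagger=I$, equation (7) can be written as $\dot B=\Lambda B-BB^\top\Lambda B+BF$, where
$$\|F\|=O\big(\zeta+\zeta\|B^\dagger\bar B\|+\beta\|B^\dagger\|\big)=O(\zeta\sqrt\rho/\omega)\le\frac1{10\tau}.$$
Differentiating the inverse yields
$$\dot Y=-\Lambda Y-Y\Lambda+2\Lambda-YB(F+F^\top)B^\top Y\preceq-\Lambda Y-Y\Lambda+2\Lambda+\frac{Y}{5\tau}.$$
Hence
$$\frac{\mathrm d}{\mathrm du}\big(e^{-u/(5\tau)}e^{u\Lambda}Ye^{u\Lambda}\big)\preceq2\Lambda e^{2u\Lambda}.$$
Integration gives $Y\preceq e^{1/5}\bar Y\prec2\bar Y$. By continuity, the interval is all of $[0,\tau]$. ∎

### 5.2 Intermediate Epoch

We now turn the overlap into a lower bound on the gradient.

**Theorem 3.** *There is an absolute constant $C_2$ such that, on $\mathcal G$, for all $T/2\le t\le T$,*
$$\Psi_t\le C_2\kappa\big(\|\mathcal E_tW_t\|_F^2+(k-r)s^2\big).\tag{8}$$

The proof uses the following lemma, established in Appendix B.

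**Lemma 4.** *On $\mathcal G$, the following hold at each $u\in[\tau/2,\tau]$.*

*(i) There is an $r$-dimensional subspace $\mathcal A\subseteq\mathbb R^k$ such that every $a\in\mathcal A$ satisfies*
$$\|a\|^2\le3\kappa\|Q^\top\hat Wa\|^2,\qquad \|(I-QQ^\top)\hat Wa\|\le\tfrac1{100}\|Q^\top\hat Wa\|.$$

*(ii) If $a\in\mathbb R^k$ and $Q^\top\hat Wa=0$, then $\|\hat Wa\|=O(s)\|a\|$.*

*Proof of Theorem 3.* Fix $u=\gamma t$ and drop the index $t$. We have $W=\hat W+\Xi\hat Z^\dagger\hat W=(I+O(\alpha))\hat W$.

For $a\in\mathcal A$, put $b=Q^\top\hat Wa$. This defines a bijection from $\mathcal A$ to $\mathbb R^r$, and $\|Wa-Qb\|\le\|b\|/50$. Reading off the two blocks gives
$$\|Ua\|,\ \|Va\|\ge\frac{\|a\|}{3\sqrt\kappa}\quad(a\in\mathcal A),\qquad \operatorname{dist}(P_2b,V\mathcal A)\le\frac{\|b\|}{10}\quad(b\in\mathbb R^r).\tag{9}$$
Let $\Pi_U$ and $\Pi_V$ be the orthogonal projectors onto $U\mathcal A$ and $V\mathcal A$, and let $\Pi_U^\perp=I-\Pi_U$. The first part of (9) implies
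$$\|\Pi_UE\|_F\le3\sqrt\kappa\,\|U^\top E\|_F,\qquad \|E\Pi_V\|_F\le3\sqrt\kappa\,\|EV\|_F.$$
The rows of $\Pi_U^\perp M$ lie in the range of $P_2$. The second part of (9) therefore gives $\|\Pi_U^\perp M\|_F\le2\|\Pi_U^\perp M\Pi_V\|_F$. Using $M=E+UV^\top$, we obtain
$$\|E\|_F\le\|\Pi_UE\|_F+2\|E\Pi_V\|_F+3\|\Pi_U^\perp U\|_F\|V\|.\tag{10}$$

Every $a\in\mathbb R^k$ splits as $a_1+a_2$, with $a_1\in\mathcal A$ and $Q^\top\hat Wa_2=0$. By Lemma 4(i), both parts have norm $O(\sqrt\kappa)\|a\|$. By Lemma 4(ii),
$$\|\Pi_U^\perp Ua\|\le\|Wa_2\|=O(s\sqrt\kappa)\|a\|.$$
The matrix $\Pi_U^\perp U$ vanishes on $\mathcal A$, so its rank is at most $k-r$. Thus $\|\Pi_U^\perp U\|_F^2=O(\kappa(k-r)s^2)$. Substituting into (10) and using $\|\mathcal EW\|_F^2=\|EV\|_F^2+\|U^\top E\|_F^2$ proves (8). ∎

### 5.3 Final Epoch

**Lemma 5.** *Suppose $\|W_t\|=O(1)$ and $\|W_t[l]\|^2=O(\rho/n_l)$ for all $l$, as is the case at a regular step. Then*
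$$\mathbb E_t\Psi_{t+1}\le\Psi_t-2\gamma\|\mathcal E_tW_t\|_F^2+O(\gamma^2d)\big(\rho\Psi_t+kN\nu^2\big).$$

*Proof.* See Appendix C.1. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 give $\mathbb P(\mathcal G)\ge1-\delta$. Let $t_0=\lceil T/2\rceil$. For $t_0\le t\le T$, let $\mathcal G_t$ be the event that steps $0,\dots,t$ are regular and that (8) holds at steps $t_0,\dots,t$. These events are nested, and $\mathcal G_t$ is determined before step $t$. Each contains $\mathcal G$, by Lemma 3 and Theorem 3.

By (5), $\gamma\rho d\le c_1/\kappa$. On $\mathcal G_t$, Lemma 5 and (8) therefore give
$$\mathbb E_t\Psi_{t+1}\le\Big(1-\frac{\gamma}{C_2\kappa}\Big)\Psi_t+2\gamma(k-r)s^2+O(\gamma^2kdN\nu^2).\tag{11}$$
Since $\mathcal G_{t+1}\subseteq\mathcal G_t$, the sequence $\mathbb E[\Psi_t\mathbf 1_{\mathcal G_t}]$ obeys the same recursion. Its value at $t_0$ is $O(k)$. Unrolling the recursion over $T-t_0\ge T/3$ steps and inserting $\gamma=\tau/T$ gives (4), with $c=1/(3C_2)$. ∎

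## 6 Conclusion

Plain SGD completes an incoherent low-rank matrix from a random start after nearly linearly many observations. The span of its stacked factors follows a perturbed Krasulina iteration, and variance bounds show that the initial overlap survives the sampling noise.

The exponent $12$ has not been optimized, and our dependence on $\kappa$ is worse than that of warm-started methods. At width $r$, the smallest singular value of a square Gaussian matrix costs a factor $r^2/\delta^2$. At larger widths, (4) is useful only for small $s$. We leave the removal of these restrictions open.

## Appendix A Proofs of Lemmas for the Initial Epoch

### A.1 Proof of Lemma 1

Each of $Q^\top Z_0$ and $Q^\top JZ_0$ has independent centered Gaussian entries with variance $\frac14(d_1^{-1}+d_2^{-1})\in[\frac1{4m},\frac1{2m}]$. The first claim thus fails with probability at most $\delta/2$. For $\omega=\sqrt k/4$, this follows from Proposition 2(i) with $x=\sqrt k/4$. Otherwise, apply Proposition 2(ii) to the first $r$ columns.

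For the remaining claims, apply Proposition 2(i) with $x=\sqrt{2\tau}$ to these two matrices, to $U_0$ and $V_0$, and to each row of $W_0$. Use $k+\tau\le2q\tau\le m$ and
$$Z_0^\top Z_0=\frac{U_0^\top U_0+V_0^\top V_0}{2s^2},\qquad Z_0^\top JZ_0=\frac{U_0^\top U_0-V_0^\top V_0}{2s^2}.$$
The additional failure probability is $O(de^{-\tau})\le\delta/4$. ∎

### A.2 Proof of Lemma 2

Fix a regular step and drop its index. Then $\|W\|\le6$ and $\|W[l]\|^2=O(\rho/n_l)$. Put $v_{ij}=E_{ij}^2+\nu^2$, which bounds the second moment of $h$ given the position $(i,j)$. From [A1] and $N\nu^2\le q$,
$$|h|=O(\rho/\sqrt N),\qquad \sum_jv_{ij}=O(\rho/d_1),\qquad \sum_iv_{ij}=O(\rho/d_2).\tag{12}$$
Centering at most doubles the range of an increment and decreases its second moments. The predictable factor $(I+\gamma K)^{-1}$ has norm at most $2$. It therefore suffices to bound the range and second moments of $AZ$ and its projections.

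*The full increment.* We have $\|A\|=N|h|=O(\rho d)$. The matrix $\mathbb E_tA^2$ is diagonal, with entries at most $N\sum_jv_{ij}$ or $N\sum_iv_{ij}$. So $AZ$ has range $O(\rho d)$, and both of its second-moment matrices are $O(\rho d)$.

*The signal blocks.* Let $G$ be $Q$ or $JQ$, and put $j'=d_1+j$. Then
$$G^\top AZ=Nh\big(G[i]Z[j']^\top+G[j']Z[i]^\top\big).$$
This has norm $O(\rho^2)=O(\rho^{3/2}\sqrt d)$. The first summand $X$ satisfies
$$\mathbb E_tXX^\top\preceq N\sum_{i,j}v_{ij}\|Z[j']\|^2G[i]G[i]^\top\preceq O(\rho^2)\,G^\top G,$$
$$\mathbb E_tX^\top X\preceq N\sum_{i,j}v_{ij}\|G[i]\|^2Z[j']Z[j']^\top\preceq O(\rho^2)\,Z^\top Z.$$
The second summand obeys the same bounds by symmetry.

*Single rows.* For $i\le d_1$, $(AZ)[i]=\mathbf 1\{i_t=i\}\,NhZ[d_1+j_t]$. Its norm is $O(\rho^{3/2}\sqrt d)$. Its second moment is at most $N\sum_jv_{ij}\|Z[j']\|^2=O(\rho^2)$. The remaining rows are symmetric.

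Apply Proposition 1 with $x=\tau$. Since $\gamma T=\tau$, inequality (5) gives
$$\max_t\|\Xi_t\|=O\big(\tau\sqrt{\gamma\rho d}+\tau\gamma\rho d\big)\le\alpha.$$
For each projection, the bounds on the variance and on the squared range are smaller by the factor $\rho/d$. This gives the bound $\beta$. The total failure probability is $O(d^2e^{-\tau})\le\delta/4$. ∎

### A.3 Proof of Lemma 3

Along a Lipschitz path $X(u)$ of symmetric matrices, an extreme eigenvalue has derivative $v^\top\dot Xv$ almost everywhere, where $v$ is a corresponding unit eigenvector. We use this fact and its analogue for the largest singular value.

By Lemma 1 and (5), part (i) holds at $u=0$. Let $[0,u^\circ]\subseteq[0,\gamma t_*]$ be the maximal initial interval on which it holds. On this interval we prove (ii), (iii), and strict versions of all inequalities in (i). Continuity then gives $u^\circ=\gamma t_*$. Part (i) and Lemma 2 make step $t_*$ regular, so $t_*=T$.

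*Step 1: the differential equations.* For $\gamma t<u<\gamma(t+1)$, regularity gives $\mathcal E_t,K,L,D=O(1)$. By (2),
$$\dot{\hat Z}=\mathcal E_tZ_t-Z_tK+O(\gamma),\qquad Z_t=\hat Z+\Xi_t+O(\gamma),\tag{13}$$
and $\dot{\hat R}=KR_t=(K+O(\gamma))\hat R$. Inserting (3) yields
$$\dot{\hat Z}=S\hat Z+J\hat ZD-\hat ZL+\Delta,\qquad \Delta=S\Xi_t+J\Xi_tD-\Xi_tL+O(\gamma).\tag{14}$$
Lemma 2 gives $\|S\Xi_t\|\le2\beta$. Consequently $\Delta=O(\alpha)$, while $Q^\top\Delta$, $Q^\top J\Delta$ and every row of $\Delta$ are $O(\beta)$.

Part (i) gives $D=O(\zeta)$ and $Z_t^\dagger=\hat Z^\top+O(\zeta)$. Therefore
$$L=B^\top\Lambda B-\bar B^\top\Lambda\bar B+O(\zeta)=B^\top\Lambda B+O(\zeta).$$
The formula for $K$ follows from (3). Equation (14) now gives (6), and multiplying it by $Q^\top$ and $Q^\top J$ gives (7).

*Step 2: orthonormality.* By the definition of $K_t$, $Z_t^\top(\mathcal E_tZ_t-Z_tK)=0$. So (13) shows that $\hat Z^\top\hat Z$ has derivative $O(\alpha)$. Hence $\|\hat Z^\top\hat Z-I\|=O(\alpha\tau)<\zeta$.

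*Step 3: magnitude.* Let $\Theta=\frac12H-B^\top\Lambda B$ and $\theta=\lambda_{\max}(\Theta)$. Then $K=-\Theta+O(\zeta)$ and $\theta(0)\le s^2\le1$. By (6) and (7),
$$\dot H=-\Theta H-H\Theta+O(\zeta),$$
$$\frac{\mathrm d}{\mathrm du}B^\top\Lambda B=2B^\top\Lambda(I-BB^\top)\Lambda B+O(\zeta)\succeq-O(\zeta)I.$$
The last inequality uses $\|B\|^2\le1+\zeta$. A top unit eigenvector $v$ of $\Theta$ satisfies $v^\top Hv\ge2\theta$. Thus $\dot\theta\le-2\theta^2+O(\zeta)$ whenever $\theta\ge0$. By scalar comparison and $\zeta\tau^2\le c_1$,
$$\theta(u)\le\frac1{1+2u}+O(\zeta\tau),\qquad \exp\int_0^{u^\circ}2\big(\max(\theta,0)+O(\zeta)\big)\,\mathrm du=O(\tau).\tag{15}$$
It follows that $\|\hat R\|^2\le2\theta+2\|B\|^2\le5$. By (6), $\log\lambda_{\min}(H)$ has derivative at least $-2\theta-O(\zeta)$. Since $H(0)=2s^2I$, (15) gives $\|\hat R^{-1}\|^2=O(\tau/s^2)$.

*Step 4: balance.* Let $\Omega=\hat Z^\top J\hat Z$. Because $J\mathcal E_t+\mathcal E_tJ=0$, (13) gives
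$$\dot\Omega=-K^\top\Omega-\Omega K+O(\alpha).$$
So $\|\Omega\|$ has derivative at most $2(\theta+O(\zeta))\|\Omega\|+O(\alpha)$. Since $\Omega(0)=O(\alpha)$, Grönwall's inequality and (15) give $\|\Omega\|=O(\alpha\tau^2)<\zeta$.

*Step 5: the block $\bar B$.* We have $L+L^\top\succeq-O(\zeta)I$. By (7), $\|\bar B\|$ therefore has derivative at most $O(\zeta)$. Hence $\|\bar B\|^2=O(\zeta^2\tau^2)<\zeta$.

Next put $X_+=e^{-u\Lambda}B$ and $X_-=e^{-u\Lambda}\bar B$. Then
$$\dot X_+=-X_+L+X_-D+O(\beta),\qquad \dot X_-=-2\Lambda X_--X_-L+X_+D+O(\beta).$$
The sum $g=\|X_+\|+\|X_-\|$ satisfies $\dot g\le O(\zeta)g+O(\beta)$. By Lemma 1, $g=O(\sqrt{q\tau/m}+\beta\tau)=O(\sqrt{\rho/m})$. This completes (iii).

*Step 6: incoherence.* Fix $l$, and put $z=\hat Z[l]$ and $p=Q[l]$. By (14) and $\|\bar B\|\le\sqrt\zeta$,
$$\frac{\mathrm d}{\mathrm du}\|z\|^2=2\langle Bz,\Lambda(p-Bz)\rangle+O\big(\sqrt\zeta\,\|p\|\|z\|+\zeta\|z\|^2+\beta\|z\|\big).$$
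Completing the square bounds the first term above by $\|p\|^2/2$. The derivative is therefore at most $O(\|p\|^2+\|z\|^2/\tau+\tau\beta^2)$. Since $\|p\|^2\le q/n_l$, Grönwall's inequality gives
$$\|z\|^2=O\big((q\tau+\alpha^2\tau^2\rho)/n_l\big)<\rho/n_l,$$
by the choice of $C_1$ and $c_1$. ∎

## Appendix B Proof of the Lemma for the Intermediate Epoch

*Proof of Lemma 4.* By Lemma 3 and $\hat R=\hat Z^\dagger\hat W$,
$$\dot{\hat W}=\big(S\hat Z-\tfrac12\hat ZH\hat Z^\top\hat Z+O(\zeta)\big)\hat R=(S+\Gamma)\hat W-\tfrac12\hat W\hat W^\top\hat W,$$
where $\|\Gamma\|=O(\zeta)\le\varepsilon:=1/(1000\tau)$.

Let $a(u)$ be a nonzero solution of the linear equation $\dot a=\frac12\hat W^\top\hat Wa$, and put $x=\hat Wa$. The cubic term cancels, leaving
$$\dot x=(S+\Gamma)x,\qquad \frac{\mathrm d}{\mathrm du}\|a\|^2=\|x\|^2.\tag{16}$$
Here $x\ne0$, because $\hat W$ has full column rank. Put $f=\|Q^\top x\|$ and $g=\|(I-QQ^\top)x\|$. The range of $Q$ is invariant under $S$, and $S$ is negative semidefinite on its orthogonal complement. Hence
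$$\dot f\ge f/\kappa-\varepsilon\|x\|,\qquad \dot g\le\varepsilon\|x\|.$$
Whenever $g\le\frac32f$, we have $\|x\|\le2f$, and therefore
$$\dot f\ge\frac f{2\kappa},\qquad \frac{\mathrm d}{\mathrm du}\frac gf\le2\varepsilon-\frac1{2\kappa}\,\frac gf.\tag{17}$$
In particular, a trajectory that enters the cone $\{g\le f\}$ stays there.

*Part (i).* Let $u_1=\tau/4$. The lower bound on $\tau$ gives $4m\omega^{-2}e^{-2u_1/\kappa}\le1/10$. Theorem 2 then gives $\sigma_r(B(u_1))^2\ge0.7$.

Consider the solutions with $a(u_1)=\hat R(u_1)^{-1}w$, where $w$ ranges over the row space of $B(u_1)$. At time $u_1$ they satisfy $f^2\ge0.7\|w\|^2$ and $\|x\|^2\le(1+\zeta)\|w\|^2$, so they lie in the cone. By Lemma 3(iii), $\|a(u_1)\|^2=O(\tau/s^2)f(u_1)^2$.

Their values $a(u)$ form an $r$-dimensional subspace $\mathcal A$. For $u\ge\tau/2$, (16) and (17) give
$$\frac gf\le e^{-\tau/(8\kappa)}+4\kappa\varepsilon\le\frac1{100},$$
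$$\|a(u)\|^2\le\Big(O(\tau/s^2)e^{-\tau/(4\kappa)}+2\kappa\Big)f(u)^2\le3\kappa f(u)^2.$$

*Part (ii).* Take the solution whose value at time $u$ is the given nonzero vector $a$. Since $f(u)=0$, it was never in the cone. Hence $\dot g\le2\varepsilon g$ on $[0,u]$, and
$$\|x(u)\|=g(u)\le2\|W_0\|\|a(0)\|=O(s)\|a(u)\|.$$
The last step uses that $\|a\|$ is nondecreasing. ∎

## Appendix C Proofs for the Final Epoch

### C.1 Proof of Lemma 5

Drop the index $t$. One step replaces $E$ by $E-\Delta_1-\Delta_2$, where
$$\Delta_1=\eta h\big(e_iV[j]^\top V^\top+U\,U[i]e_j^\top\big),\qquad \Delta_2=\eta^2h^2\langle U[i],V[j]\rangle e_ie_j^\top.$$
We have $\mathbb E_t\langle E,\Delta_1\rangle=\gamma\|\mathcal EW\|_F^2$.

Let $w=\|U[i]\|^2+\|V[j]\|^2$. The hypotheses imply (12), so $\eta|h|=O(\gamma\rho d)=O(1)$. Each of $\|\Delta_1\|_F^2$, $\|\Delta_2\|_F^2$ and $|\langle E,\Delta_2\rangle|$ is therefore $O(\eta^2h^2w)$. Since $w=O(\rho/m)$ and $\mathbb E_tw=O(k/m)$,
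$$\eta^2\,\mathbb E_t[h^2w]=O\Big(\frac{\eta^2}{m}\Big)\Big(\frac{\rho\Psi}{N}+k\nu^2\Big).$$
Expanding $\|E-\Delta_1-\Delta_2\|_F^2$ and using $\eta^2/m=\gamma^2Nd$ proves the lemma. ∎

### C.2 Proof of Corollary 1

The bound on $T$ follows from $q\le2\mu r$ and $\omega=\delta/(5\sqrt r)$. Put $b=1/(30\sqrt{\kappa d})$, and let $t^\circ$ be the first $t\ge T$ with $\|W_t-W_T\|_F>b$.

On $\mathcal G$, (9) holds at time $T$ with $\mathcal A=\mathbb R^r$. For $T\le t<t^\circ$, it remains true with $3$ replaced by $4$ and $1/10$ replaced by $1/5$. The hypotheses of Lemma 5 also remain true, and $\Pi_U^\perp U=0$. Thus (8) and (11) hold with a larger absolute constant and no additive terms. Together with (4), this gives
$$\mathbb E[\Psi_t\mathbf 1_{\mathcal G}\mathbf 1\{t<t^\circ\}]=O(re^{-c'\gamma t/\kappa})\qquad(t\ge T).$$

For these steps, $\mathbb E_t\|W_{t+1}-W_t\|_F=O(\eta\,\mathbb E_t|h_t|)=O(\gamma d\sqrt{\Psi_t})$. By Cauchy–Schwarz and the lower bound on $\tau$,
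$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{T\le t<t^\circ}\|W_{t+1}-W_t\|_F\Big]=O(d\kappa\sqrt r)\,e^{-c'\tau/(2\kappa)}\le\delta b.$$
Markov's inequality yields $\mathbb P(\mathcal G\cap\{t^\circ<\infty\})\le\delta$. Take $\mathcal G'=\mathcal G\cap\{t^\circ=\infty\}$. ∎

## Appendix D Other Auxiliary Results

**Proposition 1** (Matrix Freedman inequality; Tropp, 2011). *Let $X_t$ be $a_1\times a_2$ martingale differences with $\|X_t\|\le b$. Suppose $\sum_t\mathbb E_tX_tX_t^\top$ and $\sum_t\mathbb E_tX_t^\top X_t$ have norm at most $v$ almost surely. Then, with probability at least $1-(a_1+a_2)e^{-x}$, every partial sum has norm at most $2\sqrt{vx}+2bx$.*

**Proposition 2** (Davidson and Szarek, 2001; Sankar et al., 2006). *Let $G$ be an $a_1\times a_2$ standard Gaussian matrix with $a_1\ge a_2$, and let $x>0$.*

*(i) Each of $\|G\|\le\sqrt{a_1}+\sqrt{a_2}+x$ and $\sigma_{\min}(G)\ge\sqrt{a_1}-\sqrt{a_2}-x$ fails with probability at most $e^{-x^2/2}$.*

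*(ii) If $a_1=a_2$, then $\mathbb P(\sigma_{\min}(G)\le x/\sqrt{a_1})\le2.35x$.*

## References

- A. Balsubramani, S. Dasgupta, Y. Freund. The fast convergence of incremental PCA. NeurIPS, 2013.
- J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
- E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inf. Theory, 2010.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- C. De Sa, K. Olukotun, C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. ICML, 2015.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems. ICML, 2017.
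- C. Jin, S. Kakade, P. Netrapalli. Provable efficient online matrix completion via non-convex stochastic gradient descent. NeurIPS, 2016.
- D. Kim, H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. NeurIPS, 2023.
- Y. Koren, R. Bell, C. Volinsky. Matrix factorization techniques for recommender systems. Computer, 2009.
- T. Krasulina. The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix. USSR Comput. Math. Math. Phys., 1969.
- J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. COLT, 2024.
- H. Raja, W. U. Bajwa. Distributed stochastic algorithms for high-rate streaming principal component analysis. arXiv:2001.01017, 2020.
- A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.
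- M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization: generalization and convergence guarantees for overparameterized asymmetric matrix sensing. COLT, 2023.
- C. Tang. Exponentially convergent stochastic k-PCA without variance reduction. NeurIPS, 2019.
- J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- J. Wind. Asymmetric matrix sensing by gradient descent with small random initialization. arXiv preprint, 2023.
- W.-Y. Yan, U. Helmke, J. Moore. Global analysis of Oja's flow for neural networks. IEEE Trans. Neural Networks, 1994.
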